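# Near-Optimal Time-Invariant Polytopic and Interval Observers via Lifted Output Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tightness of time-invariant polytopic and interval observers for detectable linear continuous-time (CT) and discrete-time (DT) systems with bounded noise. Zhu, Pati and Yong showed that correct and input-to-state stable (ISS) observers of this kind always exist. We let the output injection act freely in their lifted coordinates. The observers then come within any tolerance $\varepsilon$ of the smallest worst-case width attainable by *any* estimator, in all directions and at all times ($t\ge\varepsilon$ in CT). We assume that the initial box has nonempty interior and, if the system has an invariant zero on the stability boundary, that it is large enough. Under the same assumption, we consider the infimal factor by which the uncertainty bounds must be inflated for the exact set-membership estimate to cover the observer's polytope, up to an arbitrarily small tolerance, on every measurement record. This factor never exceeds 3. In DT it is 3 if there is a zero on the unit circle and 1 otherwise. In the latter case $2^{O(1/\varepsilon)}$ states give factor $1+\varepsilon$ with tolerance $\varepsilon$, and one planar system needs $2^{\Omega(1/\varepsilon)}$ states. In CT with a measurement noise matrix of full row rank, the factor is $1+2\min\{1,\sigma\}$, where $\sigma$ is the peak signal-to-noise ratio.

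## I. Introduction

A set-valued observer is useful for monitoring or constrained control only if its sets are small. The smallest valid set consists of the states consistent with the measurements, but its complexity can grow without bound. Linear time-invariant observers have fixed complexity, so it is natural to ask how much accuracy they must give up.

*Literature Review.* Interval observers for general linear systems have been built with time-varying coordinate changes [2] and, for observable systems, with a square solution of a Sylvester equation [3]. Zhu, Pati and Yong [1] used polyhedral Lyapunov functions [4], [5] to obtain a correct and ISS time-invariant polytopic observer for every detectable system. Their design starts from one Luenberger gain, and their theorems do not compare its sets with the best possible ones.

Tightness has mostly been studied within a fixed architecture. Briat and Khammash [6] optimize a class of interval observers and ask whether higher order would improve performance. Bako and Andrieu [7] describe the tightest interval estimator for a given gain and the intersection of these estimators over all constant gains. These are in general infinite-dimensional, and are over-approximated using finite windows. Finite bundles of observers appear in [8].

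On the set-membership side, the exact estimate [9] can be represented through infinitely many linear observers with time-varying gains [10]. Window-based filters with a bounded gap to it are given in [11]. For one linear functional at one time, it is classical that the zero record is the worst and that linear estimates are worst-case optimal [12]. See [13] for optimal DT $\ell^\infty$ filtering. The duality behind these facts is our starting point.

*Contributions.* We keep the observer equations of [1] and replace the injection matrix $PL$ by a free matrix $K$. For detectable systems whose initial box satisfies Assumption 1, we prove the following.

1. Any observer of [1] can be extended to one of finite order whose worst-case widths are within $\varepsilon$ of those of the exact estimate, in all directions and at all times ($t\ge\varepsilon$ in CT). For DT systems without unit-circle zeros, order $O(\log^2(1/\varepsilon))$ suffices for intervals (Theorem 2).
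2. On individual records, the optimal loss is an inflation of the uncertainty bounds by a factor of at most 3. We compute this factor in DT, and in CT when the measurement noise matrix has full row rank or there is an imaginary-axis zero (Theorem 3).
3. For DT systems without unit-circle zeros, the worst-case order needed for factor $1+\varepsilon$ with tolerance $\varepsilon$ is $2^{\Theta(1/\varepsilon)}$ (Theorems 3 and 4).

With $K=PL$, the first statement fails and the factor is unbounded, even over scalar systems (Section V).

## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the $\infty$-norm of a vector, matrix or signal, and $\mathbb B$ for its unit ball. The 1-norm of a row vector is $\|\cdot\|_1$, and for signals it is integrated (CT) or summed (DT) over time. Likewise, $\langle k,y\rangle$ is the integral or sum of $k_sy_s$. The support function of a set $S$ is $h_S(p)=\sup_{x\in S}px$, and its width in direction $p$ is $h_S(p)+h_S(-p)$. Absolute values and inequalities are entrywise. In DT, $\tilde Q=|Q|$. In CT, $\tilde Q$ has the diagonal of $Q$ and the off-diagonal entries of $|Q|$, and $\mu_\infty(Q)$ is its largest row sum. The symbol $\gamma$ denotes constants that depend only on the system and on the base observer of Section IV.

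With $x^+_t=\dot x_t$ (CT) or $x^+_t=x_{t+1}$ (DT), consider
$$x^+=Ax+Ed,\qquad y=Cx+Fd,\qquad x\in\mathbb R^n, \tag{1}$$
where $d$ is measurable and locally bounded. The *boundary* is the imaginary axis (CT) or the unit circle (DT).

**Definition 1.** A trajectory $(x,d)$ of (1) is *silent* if its output vanishes. An *invariant zero* is a $\lambda\in\mathbb C$ at which $\begin{bmatrix}A-\lambda I&E\\C&F\end{bmatrix}$ drops below its normal rank. A *boundary zero* is an invariant zero on the boundary.

In CT, an output that vanishes almost everywhere can be made to vanish everywhere by changing $d$ on a null set. This does not increase $\|d\|$, because $Cx$ is continuous.

Let $\mathcal S$ be the largest subspace in which every $x$ admits a $d$ with $Ax+Ed\in\mathcal S$ and $Cx+Fd=0$. Let $\mathcal N=\{d: Ed\in\mathcal S,\ Fd=0\}$.

**Lemma 1.** (a) There is a matrix $J$ with $(A+EJ)\mathcal S\subseteq\mathcal S$ and $(C+FJ)\mathcal S=0$. With $A_J=(A+EJ)|_{\mathcal S}$, the uncontrollable eigenvalues of $(A_J,E|_{\mathcal N})$ are the invariant zeros, and $J$ can be chosen so that the controllable ones are stable.

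(b) A silent trajectory on $[t_1,t_2]$, $t_1<t_2$, satisfies $x_s\in\mathcal S$ and $d_s-Jx_s\in\mathcal N$. In CT these hold for all $s$ and almost all $s$, respectively. In DT they hold for $s\le t_2-n$.

*Proof.* Part (a) is standard [14, Ch. 7], with pole placement for the last claim. For (b), put $\mathcal S_0=\mathbb R^n$ and $\mathcal S_{i+1}=\{x:\exists d,\ Ax+Ed\in\mathcal S_i,\ Cx+Fd=0\}$, so that $\mathcal S_n=\mathcal S$. In DT, $i$ vanishing outputs starting at time $s$ give $x_s\in\mathcal S_i$. In CT, if $x$ stays in $\mathcal S_i$ then so does $\dot x$, and hence $x$ stays in $\mathcal S_{i+1}$ by continuity. The claim on $d$ follows by subtracting the feedback $Jx$. ∎

We fix such a $J$. For $x\in\mathcal S$, define the seminorm $\nu(x)=\min\{\|d\|:d\in Jx+\mathcal N\}$.

**Lemma 2 (Duality).** Let $\Xi$ be compact, convex and symmetric. Let $T>0$, $s\in[0,T]$, and let $p$ be a row vector. For a row signal $k$ on $[0,T]$, continuous in CT, define $\phi$ and $\ell$ by the identity
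$$px_s-\langle k,y\rangle=\phi x_0+\langle\ell,d\rangle$$
along (1). Then the maximum of $px_s$ over silent trajectories with $x_0\in\Xi$ and $\|d\|\le1$ equals $\inf_k\{h_\Xi(\phi)+\|\ell\|_1\}$.

*Proof.* The pairs $(x_0,d)$ with $x_0\in\Xi$ and $\|d\|\le1$ form a weak\* compact convex set. The left side of the identity is affine and continuous in $(x_0,d)$ and in $k$. By the minimax theorem [15], the maximum and the infimum commute. The infimum over $k$ is $-\infty$ unless $y=0$. ∎

For $s=T$ in CT, reversing time and integrating by parts turns this value into
$$\inf_k\Big\{h_\Xi(p(T))+\int_0^T\|p(\tau)E-k(\tau)F\|_1\,d\tau\Big\},\quad \dot p=pA-kC,\quad p(0)=p. \tag{2}$$

## III. Problem Formulation

As in [1], the plant is $x^+=Ax+Bu+Ww$, $y=Cx+Du+Vv$. The pair $(A,C)$ is detectable, $u$ is known, and $x_0,w_t,v_t$ lie in known boxes. The input and the centers of the boxes only add known terms to the observers below, so we set them to zero. After rescaling, the plant is (1) with
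$$d=(w,v),\quad E=[W\ \ 0],\quad F=[0\ \ V],\quad \|d\|\le1,\quad x_0\in\mathcal X_0=G\mathbb B,$$
where $G$ is diagonal.

A trajectory is *$\theta$-admissible* if $x_0\in\theta\mathcal X_0$ and $\|d\|\le\theta$, and *admissible* if this holds with $\theta=1$. A *record* is the output of an admissible trajectory. Let $X_t^\theta(y)$ be the set of states at time $t$ of $\theta$-admissible trajectories with output $y$ on $[0,t]$. Thus $X^1_t(y)$ is the exact set-membership estimate.

Put $Z_t=X_t^1(0)$. Every correct estimator, including a nonlinear or time-varying one, returns a superset of $Z_t$ on the zero record. Its worst-case width in direction $p$ is therefore at least $2h_{Z_t}(p)$. Let $Z_\infty$ be the set of final states of bounded silent trajectories on $(-\infty,0]$ with $\|d\|\le1$.

If $A-LC$ is stable, silent trajectories obey $x^+=(A-LC)x+(E-LF)d$. Hence, for some $\lambda<1$,
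$$\|x_s\|\le\gamma\big(\lambda^{s-t_1}\|x_{t_1}\|+\|d\|\big),\qquad s\ge t_1. \tag{3}$$
In particular, $Z_\infty$ and the sets $Z_t$ are uniformly bounded. Moreover, any sequence of silent trajectories with bounded initial states and noises has a subsequence converging to a silent trajectory with the same noise bound. The convergence is locally uniform in $x$ and weak\* in $d$. We call this *compactness*.

**Assumption 1.** $G$ is nonsingular. If the system has a boundary zero, then also $Z_\infty\subseteq\mathcal X_0$.

The assumption can always be met by enlarging the initial box.

**Definition 2 (Lifted Observer).** A *lifted observer of order $m$* is a triple $(P,Q,K)$, with $P\in\mathbb R^{m\times n}$ of rank $n$, such that
$$PA=QP+KC,\qquad \mu_\infty(Q)<0\ \text{(CT)},\qquad \|Q\|<1\ \text{(DT)}. \tag{4}$$
With $H=PE-KF$, its dynamics and its polytopic estimate are
$$c^+=Qc+Ky,\quad c_0=0,\qquad r^+=\tilde Qr+|H|\mathbf 1,\quad r_0=|PG|\mathbf 1,$$
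$$\hat X_t=\{x\in Y_t:|Px-c_t|\le r_t\},\qquad Y_t=\{x:y_t-Cx\in V\mathbb B\}.$$
The interval estimate is the interval hull of $\hat X_t$. We write $\hat Z_t$ for $\hat X_t$ on the zero record.

For $K=PL$, the variables $c\pm r$ follow the embedding system of [1]. That paper uses the interval hull of $V\mathbb B$ in $Y_t$, which can only enlarge the estimate. The Sylvester equation in (4) is Luenberger's, and is used with $m=n$ in [3].

Let $\mathbb T_\varepsilon=\{0,1,\dots\}$ in DT and $\mathbb T_\varepsilon=[\varepsilon,\infty)$ in CT. A lifted observer is *$(\theta,\varepsilon)$-tight* if
$$\hat X_t\subseteq X_t^\theta(y)+\varepsilon\mathbb B\quad\text{for all records }y\text{ and all }t\in\mathbb T_\varepsilon.$$

**Problem 1.** (i) Design correct and ISS lifted observers whose widths approach the lower bound $2h_{Z_t}(p)$. (ii) Find the infimum $\theta^*$ of all $\theta\ge1$ such that a $(\theta,\varepsilon)$-tight lifted observer exists for every $\varepsilon>0$.

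## IV. Proposed Polytopic and Interval Observers

By [1, Theorem 1], which rests on [4], [5], every $L$ with $A-LC$ stable admits a lifted observer $(P^b,Q^b,P^bL)$. We fix one, call it the *base observer*, and denote its states by $c^b,r^b$. All our designs append rows to a base observer.

### A. Lifted Output Injection

The argument of [1] does not depend on the form of $K$.

**Theorem 1 (Correctness and Input-to-State Stability).** Every lifted observer satisfies $X^1_t(y)\subseteq\hat X_t$ and $\operatorname{diam}\hat X_t\le2\|P^\dagger\|\|r_t\|$, where
$$\|r_t\|\le e^{\mu_\infty(Q)t}\|r_0\|+\frac{\|H\|}{|\mu_\infty(Q)|}\ \ \text{(CT)},\qquad \|r_t\|\le\|Q\|^t\|r_0\|+\frac{\|H\|}{1-\|Q\|}\ \ \text{(DT)}.$$

*Proof.* By (4), $e=Px-c$ obeys $e^+=Qe+Hd$, and $|e_0|\le r_0$. Comparison with the positive system for $r$ gives $|e_t|\le r_t$. The bounds follow from $P^\dagger P=I$, together with $\mu_\infty(\tilde Q)=\mu_\infty(Q)$ in CT and $\|\tilde Q\|=\|Q\|$ in DT. ∎

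A *chain* of length $N$ consists of row vectors $p_0,k_0,\dots,k_{N-1},a$, and in CT a step $\Delta>0$, such that the recursion
$$p_{j+1}=p_j+\Delta(p_jA-k_jC)\ \ \text{(CT)},\qquad p_{j+1}=p_jA-k_jC\ \ \text{(DT)}$$
ends at $p_N=aP^b$. Since $P^b$ has rank $n$, a suitable $a$ exists for any $p_0$ and $k_j$.

Append the rows $p_0,\dots,p_{N-1}$ to $P$ and the rows $k_j$ to $K$. Solving the recursion for $p_jA$ gives the new rows of $Q$ in (4). With $g_j=\|p_jE-k_jF\|_1$ and $r^N=|a|r^b$, the new radii obey
$$\dot r^j=(r^{j+1}-r^j)/\Delta+g_j\ \ \text{(CT)},\qquad (r^j)^+=r^{j+1}+g_j\ \ \text{(DT)}. \tag{5}$$
A chain is thus a delay line in DT, and the usual Erlang approximation of one in CT. We call $|p_0x-c^0_t|\le r^0_t$ its *head inequality*.

After finitely many chains are appended, $\tilde Q$ is block triangular. Its diagonal blocks are $\tilde Q^b$ and scalars $-1/\Delta$ (CT) or $0$ (DT). It is therefore stable, and Metzler or nonnegative, so some vector $\omega>0$ satisfies $\tilde Q\omega<0$ or $\tilde Q\omega<\omega$, respectively. Dividing the $i$th lifted coordinate by $\omega_i$ gives the norm condition in (4) and leaves $\hat X_t$ unchanged. We obtain a lifted observer whose estimate lies inside that of the base observer, and we call it an *extension*.

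### B. Estimation from Finite Windows

Let $\bar r=\sup_tr^b_t$, taken entrywise, and $\mathcal P=\{x:|P^bx|\le\bar r\}$. Let $\Omega_T$ be the set of final states of silent trajectories on $[0,T]$ with $x_0\in\mathcal P$ and $\|d\|\le1$.

In DT, finitely many chains extract all the information in a window.

**Lemma 3.** In DT, for each $N$ there are $2^{O(N)}$ chains of length $N$ such that a point $x\in Y_t$ satisfies their head inequalities if and only if:

- for $t<N$, $x\in X^1_t(y)$;
- for $t\ge N$, $x$ is the final state of a trajectory $(x',d')$ on $[t-N,t]$ with output $y$, $\|d'\|\le1$ and $|P^bx'_{t-N}-c^b_{t-N}|\le r^b_{t-N}$.

The second equivalence holds for arbitrary values of $c^b_{t-N}$ and $r^b_{t-N}\ge0$.

*Proof.* For $t\ge N$, the head inequality reads
$$\Big|p_0x-\sum_{j<N}k_jy_{t-1-j}-ac^b_{t-N}\Big|\le\sum_{j<N}g_j+|a|r^b_{t-N}. \tag{6}$$
The tuples $(x,y_{t-N},\dots,y_{t-1},c^b_{t-N})$ compatible with some $(x',d')$ form a symmetric polyhedron. For arbitrary $p_0,k_j,a$, the linear form on the left of (6) takes on this polyhedron the value
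$$(p_N-aP^b)x'_{t-N}+\sum_{j<N}(p_jE-k_jF)d'_{t-1-j}+a(P^bx'_{t-N}-c^b_{t-N}).$$
Its supremum is infinite unless $p_N=aP^b$, and in that case it is the right side of (6). So a tuple is compatible if and only if (6) holds for all chains. The condition $x\in Y_t$ supplies $d'_t$.

It remains to select finitely many chains. The chains $\psi$ form a linear space $\Psi$ of dimension $O(N)$. Let $\Gamma\psi\in\mathbb R^q$, $q=O(N)$, list the entries of $a$ and of all $p_jE-k_jF$. Then (6) has the form $|f(\psi)|\le\sum_i\omega_i|(\Gamma\psi)_i|$, with $f$ linear and $\omega\ge0$.

An *elementary vector* of $\Gamma\Psi$ is a nonzero vector of minimal support. Up to scaling there are at most $2^q$ of them. Every vector of $\Gamma\Psi$ is a sum of elementary vectors with no cancellation in any coordinate [16]. Select one preimage of each elementary vector, up to scaling, and a basis of $\ker\Gamma$. If (6) holds for these chains, then $f$ vanishes on $\ker\Gamma$, and summation gives (6) for all chains. The selection does not depend on $f$ or $\omega$.

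For $t<N$, the head inequality is
$$\Big|p_0x-\sum_{j<t}k_jy_{t-1-j}\Big|\le\sum_{j<t}g_j+\|p_tG\|_1 .$$
The same argument applies with $x'_0\in G\mathbb B$, where $\Gamma$ now lists the entries of $p_tG$ and of $p_jE-k_jF$ for $j<t$. Take the union of the $N+1$ selections. ∎

When there is no boundary zero, little is lost by forgetting data older than the window.

**Lemma 4.** Suppose that $G$ is nonsingular and there is no boundary zero. There are constants $\gamma$ and $\alpha\in(0,1)$ such that the following hold for $t\ge T\ge2n$.

(a) Let $(x,d)$ be admissible with output $y$. Let $(x',d')$ be a trajectory on $[t-T,t]$ with the same output, $\|d'\|\le1$ and $x'_{t-T}-x_{t-T}\in2\mathcal P$. Then $x'_t\in X_t^{1+\gamma/T}(y)+(\gamma/T)\mathbb B$.

(b) In DT, $\Omega_T\subseteq Z_t+\gamma\alpha^T\mathbb B$.

*Proof.* Let $(\delta,\eta)$ be silent on $[t-T,t]$ with $\delta_{t-T}\in2\mathcal P$ and $\|\eta\|\le2$. By (3), $\|\delta\|\le\gamma$. Let $\chi_s\in[0,1]$ be a cutoff, Lipschitz in CT, that vanishes for $s\le t-T$ and is constant for $s\ge t-n$. Then
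$$(\chi\delta)^+=A\chi\delta+E\chi\eta+f,$$
where $f_s=\dot\chi_s\delta_s$ (CT) or $f_s=(\chi_{s+1}-\chi_s)\delta_{s+1}$ (DT). Extend $f$ by zero. By Lemma 1(b), it takes values in $\mathcal S$.

By Lemma 1(a), $A_J$ has no boundary eigenvalue. So $\xi^+=A_J\xi-f$ has a solution in $\mathcal S$ on the whole time axis, given by convolving $f$ with a kernel bounded by $\gamma\lambda^{|s|}$ for some $\lambda\in(0,1)$. Consequently,
$$(\chi\delta+\xi,\ \chi\eta+J\xi)\quad\text{is silent on }[0,t]. \tag{7}$$

(a) Take $(\delta,\eta)=(x'-x,d'-d)$, and let $\chi$ rise linearly from 0 to 1 on $[t-T,t-n]$. Then $\|\xi\|\le\gamma/T$. Adding (7) to $(x,d)$ gives a trajectory with output $y$, initial state $x_0+\xi_0$, noise $(1-\chi)d+\chi d'+J\xi$ and final state $x'_t+\xi_t$. Since $G$ is nonsingular, this proves (a).

(b) Let $\delta_{t-T}\in\mathcal P$ and $\|\eta\|\le1$. Put $\beta_s=\alpha^{\max\{s-t+T,0\}}$ and $\chi_s=1-\beta_{\min\{s,t-n\}}$. Then $\|f_s\|\le\gamma(1-\alpha)\beta_s$ and $\beta_j\le\beta_s\alpha^{-|s-j|}$. For $\alpha\ge\sqrt\lambda$, convolution gives $\|\xi_s\|\le\gamma(1-\alpha)\beta_s$, with $\gamma$ independent of $\alpha$. Fix $\alpha$ so close to 1 that $\xi_0\in\mathcal X_0$ and $\|J\xi_s\|\le\beta_s\le1-\chi_s$. Then (7) is admissible and ends within $\gamma\alpha^T$ of $\delta_t$. ∎

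### C. Polytopic and Interval Observer Design

We now solve Problem 1(i).

**Theorem 2 (Worst-Case Optimality).** Consider a detectable CT or DT system satisfying Assumption 1. For every $\varepsilon\in(0,\frac12)$, the base observer has an extension with
$$\hat Z_t\subseteq Z_t+\varepsilon\mathbb B\qquad\text{for all }t\in\mathbb T_\varepsilon. \tag{8}$$
For every record, every direction $p$ and every $t\in\mathbb T_\varepsilon$, it satisfies
$$h_{\hat X_t}(p)+h_{\hat X_t}(-p)\le2h_{Z_t}(p)+2\varepsilon\|p\|_1. \tag{9}$$
In DT without boundary zeros, order $m=\varepsilon^{-O(1)}$ suffices. If in that case (9) is required only for the coordinate directions, then $m=O(\log^2(1/\varepsilon))$ suffices. The implied constants depend on the system and the base observer.

*Proof.* By Definition 2,
$$\hat X_t-\hat X_t\subseteq2\hat Z_t, \tag{10}$$
so (8) implies (9).

*Step 1: Choice of the window.* There is a $T$ with
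$$\Omega_T\subseteq Z_t+\tfrac\varepsilon2\mathbb B\qquad\text{for all }t\ge T. \tag{11}$$
Without boundary zeros, apply Lemma 4(a) to the zero trajectory, and use $X^\theta_t(0)=\theta Z_t$ and the uniform bound on $Z_t$. With a boundary zero, compactness gives $\Omega_T\subseteq Z_\infty+\frac\varepsilon2\mathbb B$ for large $T$. A trajectory defining a point of $Z_\infty$ stays in $Z_\infty\subseteq\mathcal X_0$, so $Z_\infty\subseteq Z_t$ for all $t$.

*Step 2: DT systems.* Append the chains of Lemma 3 with $N=T$. Then $\hat Z_t=Z_t$ for $t<N$ and $\hat Z_t\subseteq\Omega_N$ for $t\ge N$, which proves (8). Without boundary zeros, Lemma 4(b) allows $N=O(\log(1/\varepsilon))$, so $m=\varepsilon^{-O(1)}$.

For intervals, note that $Z_0,\dots,Z_{N-1}$ and $\Omega_N$ are defined by $Cx\in V\mathbb B$ and head inequalities, with $\bar r$ in place of $r^b_{t-N}$ for $\Omega_N$. The maximum of a coordinate over a polytope in $\mathbb R^n$ is certified by at most $n$ of its inequalities. By symmetry, the same chains certify the minimum. Keeping only these leaves at most $n^2(N+1)$ chains of length $N$.

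*Step 3: CT systems, large times.* Let $x\in\mathcal P$ satisfy $\operatorname{dist}(x,\Omega_T)\ge\varepsilon/2$. By separation and (2), there are $p_0$ and a continuous $k$ such that the solution with $p(0)=p_0$ satisfies
$$h_{\mathcal P}(p(T))+\int_0^T\|pE-kF\|_1\,d\tau<p_0x.$$
Form the chain with $\Delta=T/N$ and $k_j=k(j\Delta)$. By linear programming duality, $a$ can be chosen with $aP^b=p_N$ and $|a|\bar r=h_{\mathcal P}(p_N)$. Then (5) gives
$$\limsup_{t\to\infty}r^0_t\le h_{\mathcal P}(p_N)+\Delta\sum_{j<N}g_j.$$
The $p_j$ are the Euler approximations of $p(j\Delta)$, so the right side is less than $p_0x$ for large $N$. This chain excludes a neighborhood of $x$ from $\hat Z_t$ for all large $t$. Finitely many such neighborhoods cover the compact set of points $x$ under consideration. Since $\hat Z_t\subseteq\mathcal P$, (11) gives (8) for all $t\ge T'$, for some $T'$.

*Step 4: CT systems, $t\in[\varepsilon,T']$.* We first claim that if $t>0$ and $z\in Z_t$, then $\operatorname{dist}(z,Z_s)\to0$ as $s\to t$. For $s<t$, follow the silent trajectory that ends at $z$. For $s>t$, Lemma 1(b) and continuity give $z\in\mathcal S$ and $\nu(z)\le1$. Scale the trajectory by $\beta\in(0,1)$ and continue it with $d=Jx+d^*$, where $d^*\in\mathcal N$ is constant and $\|\beta Jz+d^*\|\le\beta$. It stays silent, and it stays admissible for a short time. Letting $\beta\to1$ proves the claim.

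Let $\mathcal K$ be the closure of $\{(t,x)\in[\varepsilon,T']\times\mathcal P:\operatorname{dist}(x,Z_t)>\varepsilon\}$. By the claim, $x\notin Z_t$ for every $(t,x)\in\mathcal K$. For such a pair, separation and (2) give $p_0$ and $k$ with
$$\|p(t)G\|_1+\int_0^t\|pE-kF\|_1\,d\tau<p_0x. \tag{12}$$
Extend $k$ continuously to $[0,t+1]$. Form the chain with $\Delta=(t+1)/N$, $k_j=k(j\Delta)$ and $a=p_N(P^b)^\dagger$. With the Poisson weights $\pi_j(s)=e^{-s/\Delta}(s/\Delta)^j/j!$, solving (5) gives
$$r^0_t\le\sum_{j<N}\pi_j(t)\|p_jG\|_1+\int_0^t\sum_{j<N}\pi_j(s)g_j\,ds+|a|\bar r\sum_{j\ge N}\pi_j(t).$$
Under the weights $\pi_j(s)$, the variable $j\Delta$ has mean $s$ and variance $s\Delta$. Also, $p_j-p(j\Delta)\to0$ uniformly as $N\to\infty$, and $a$ stays bounded. By Chebyshev's inequality, the bound converges to the left side of (12).

Fix $N$ with $r^0_t<p_0x$. Since $r^0$ is continuous in time, the head inequality fails on a neighborhood of $(t,x)$. Cover $\mathcal K$ by finitely many such neighborhoods and append their chains. ∎

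Without Assumption 1, the same proof gives $\hat Z_t\subseteq(Z_t\cup Z_\infty)+\varepsilon\mathbb B$ on $\mathbb T_\varepsilon$. The set $Z_\infty$ cannot be removed here. Silent trajectories obey $(Px)^+=QPx+Hd$, so every lifted observer has $|Px|\le\lim_tr_t$ on $Z_\infty$. For example, in DT with $y=x+v$, (8) fails for small $\varepsilon$ both when $x^+=2x$, $\mathcal X_0=\{0\}$ and when $x^+=x$, $\mathcal X_0=\frac12\mathbb B$. Thus neither part of Assumption 1 can be dropped.

### D. Tightness on Every Record

We turn to Problem 1(ii). In CT, let
$$\kappa=\sup\{\nu(z):z\in Z_t,\ t>0\}\in[0,1].$$
If $V$ has full row rank, put $\|y\|_V=\min\{\|v\|:Vv=y\}$. The *peak signal-to-noise ratio* $\sigma\in[0,\infty]$ is the supremum of $\|Cx_t\|_V$ over admissible trajectories and $t\ge0$.

**Theorem 3 (Optimal Inflation Factor).** For a detectable CT or DT system satisfying Assumption 1, $\theta^*\le3$. Moreover:

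(i) In DT without boundary zeros, $\theta^*=1$. For $\varepsilon\in(0,\frac12)$ there is a $(1+\varepsilon,\varepsilon)$-tight lifted observer of order $2^{O(1/\varepsilon)}$.

(ii) In CT, $\theta^*\ge1+2\kappa$. If $V$ has full row rank, then $\theta^*=1+2\min\{1,\sigma\}$.

(iii) In CT or DT with a boundary zero, $\theta^*=3$.

*Proof.* Let $x$ be an admissible trajectory with output $y$. For the observer of Theorem 2, (10) gives
$$\hat X_t\subseteq x_t+2Z_t+2\varepsilon\mathbb B\subseteq X^3_t(y)+2\varepsilon\mathbb B.$$
Hence $\theta^*\le3$.

*Part (i).* Append the chains of Lemma 3 with $N=\max\{2n,\lceil\gamma/\varepsilon\rceil\}$, where $\gamma$ is the constant of Lemma 4. For $t<N$ the estimate is exact. For $t\ge N$, the state $x'_{t-N}$ of Lemma 3 and the true state both satisfy the base inequalities. They therefore differ by an element of $2\mathcal P$, and Lemma 4(a) applies.

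*Part (ii), lower bound.* We use a short noise burst that constrains the exact estimate but barely moves $c_t$. Let $(\zeta,\eta)$ be silent and admissible, with $z=\zeta_t$, $t>0$ and $\nu(z)>0$. By duality, there is a row vector $\ell$ with $\|\ell\|_1=1$, $\ell\mathcal N=0$ and $\ell Jz=\nu(z)$. Fix a $(\theta,\varepsilon)$-tight observer with $\varepsilon\le t$.

For small $\tau$, let the true trajectory have $x_0=-\zeta_0$ and $d=-\eta$, except that $d=\operatorname{sgn}\ell^\top$ on $I=[t-2\tau,t-\tau]$. Then $x_t=-z+O(\tau)$. Its output $y$ is also produced by the noise $d+\eta$ from the zero initial state.

Let $\Lambda$ map a bounded noise to the plant state and observer center that it produces at time $t$ from the zero initial state. Then $\Lambda(d+\eta)=O(\tau)$. The linear map $\Lambda$ has finite-dimensional range, so it has a bounded right inverse on that range. Hence some noise $d^\circ$ satisfies
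$$\Lambda d^\circ=\Lambda(d+\eta),\qquad \beta:=\|d^\circ\|=O(\tau),\qquad d^\circ_t=0.$$
The trajectory with initial state $(1-\beta)\zeta_0$ and noise $(1-\beta)\eta+d^\circ$ is admissible. It produces the same $c_t$ and $y_t$ as the true one. By correctness, $\hat X_t$ contains its final state, which is $z+O(\tau)$.

Tightness now gives a $\theta$-admissible $(x',d')$ with output $y$ such that $\delta=x'-x$ satisfies $\|\delta_t-2z\|\le\varepsilon+O(\tau)$. Since $\delta$ is silent, Lemma 1(b) gives
$$\ell J\delta_s=\ell(d'_s-d_s)\le\theta-1\quad\text{for almost all }s\in I.$$
The function $\delta$ is Lipschitz, uniformly in $\tau$. Letting $\tau\to0$ yields $2\nu(z)\le\theta-1+\varepsilon\|\ell J\|_1$. Letting $\varepsilon\to0$ and taking the supremum over $z$ gives $\theta^*\ge1+2\kappa$.

*Part (ii), full row rank.* Here $\mathcal S=\mathbb R^n$ and $\nu(x)=\|Cx\|_V$. Divide an admissible trajectory on $[0,t]$ by $\max\{1,\max_s\|Cx_s\|_V\}$. A new choice of $v$ then makes it silent and admissible. This shows that $\kappa=\min\{1,\sigma\}$, which settles the case $\sigma\ge1$. It also shows that for $\sigma<1$, $Z_t$ equals the set $\mathcal R_t$ of all admissible states at time $t$.

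Let $\sigma<1$. We show that $A$ is Hurwitz. The sets $\mathcal R_t$ are uniformly bounded and $G$ is nonsingular, so no eigenvalue has positive real part. Suppose that an eigenvalue lies on the boundary. Its left eigenvectors annihilate $W$, since otherwise a resonant $w$ would make $\mathcal R_t$ unbounded. It is therefore a boundary zero, and $Z_\infty\subseteq\mathcal X_0$. By detectability, an associated periodic or constant solution of $\dot x=Ax$ can be scaled so that $\max_s\|Cx_s\|_V=1$. This solution lies in $Z_\infty$, so it is admissible, contradicting $\sigma<1$.

We may thus apply Theorem 2 to the system with $C=0$ and $V=0$. It gives a lifted observer with $K=0$ and $\hat X_t\subseteq\mathcal R_t+\varepsilon\mathbb B$ on $\mathbb T_\varepsilon$. Any admissible $x'$ and any record $y$ satisfy $\|y_s-Cx'_s\|_V\le1+2\sigma$. Hence $\mathcal R_t\subseteq X_t^{1+2\sigma}(y)$, and $\theta^*\le1+2\sigma$.

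*Part (iii).* We use a quantity that the exact estimate remembers and a stable observer forgets. Let $\Pi$ be the spectral projection of $A_J$ for its boundary eigenvalues, extended linearly to $\mathbb R^n$. Let $\Phi$ be the restriction of $A_J$ to the corresponding spectral subspace. The controllable eigenvalues are stable, so $\Pi E\mathcal N=0$. By Lemma 1(b), silent trajectories obey $(\Pi x)^+=\Phi\Pi x$, except possibly during their last $n$ steps in DT. Choose a Euclidean norm $|\cdot|_\Phi$ that these dynamics preserve on the real span of the eigenvectors of $\Phi$. A solution that is bounded on a half-line lies in that span, so its norm is constant.

It follows that every bounded silent trajectory $\xi$ on $(-\infty,t]$, $t\ge n$, satisfies
$$|\Pi\xi_0|_\Phi\le\gamma\|\xi_t\|. \tag{13}$$
In CT this is immediate. In DT, $|\Pi\xi_0|_\Phi=|\Pi\xi_{t-n}|_\Phi$, so by linearity it suffices to show that $\xi_t=0$ implies $\Pi\xi_{t-n}=0$. In that case $\xi$ extends silently by zero. Hence $\Phi^n\Pi\xi_{t-n}=0$, and $\Phi$ is invertible.

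By compactness, some $(\zeta,\eta)$ maximizes $|\Pi\zeta_0|_\Phi$ among bounded silent trajectories on the whole time axis with $\|\eta\|\le1$. The maximum $R$ is positive, because a boundary eigenvector of $A_J$ generates such a trajectory after scaling. Let $px$ be the inner product of $\Pi x$ with $\Pi\zeta_0/R$.

Suppose that $\theta>1$ admits $(\theta,\varepsilon)$-tight observers for all $\varepsilon>0$. By (3), the difference between a $\theta$-admissible and an admissible state trajectory with the same output is bounded by some $M>0$. Put $\Xi=\frac M{\theta-1}\mathbb B$ and fix $\beta>0$. By compactness, there is an $S>0$ such that $px_0\le R+\beta$ for all silent trajectories on $[-S,S]$ with $x_{-S}\in\Xi$ and $\|d\|\le1$. Lemma 2 on $[-S,S]$ gives $\phi,\ell$ with $h_\Xi(\phi)+\|\ell\|_1\le R+2\beta$.

Fix a $(\theta,\varepsilon)$-tight observer, and shift time so that plant and observer start at $-T_0<-S$. Let the true trajectory be zero before $-S$, with $d=\operatorname{sgn}\ell^\top$ on $[-S,S]$ and $d=-\eta$ afterwards. For any $\theta$-admissible $(x',d')$ with the same output, the difference $\delta=x'-x$ satisfies
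$$p\delta_0=\phi\delta_{-S}+\langle\ell,d'-d\rangle\le(\theta-1)(R+2\beta). \tag{14}$$

The error $e=Px-c$ does not depend on $T_0$. After time $S$ we have $(e+P\zeta)^+=Q(e+P\zeta)$, so $e_t+P\zeta_t\to0$. For $t>S$, the point $x_t+2\zeta_t$ lies in $Y_t$, since its output residual is $F\eta_t$. It also satisfies
$$|P(x_t+2\zeta_t)-c_t|=|2(e_t+P\zeta_t)-e_t|\le r_t+2|e_t+P\zeta_t|.$$
By Hoffman's bound [17], the distance from a point to a nonempty polyhedron is at most a constant times the violation of its inequalities, and the constant depends only on their normals. We can therefore fix $t>S+n+\varepsilon$, independent of $T_0$, with $\operatorname{dist}(x_t+2\zeta_t,\hat X_t)\le\varepsilon$.

Tightness gives a $\delta$ that satisfies (14) and $\|\delta_t-2\zeta_t\|\le2\varepsilon$. Letting $T_0\to\infty$, compactness gives a bounded silent $\delta$ on $(-\infty,t]$ with both properties. Applying (13) to $\delta-2\zeta$ yields
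$$2R-2\gamma\varepsilon\le p\delta_0\le(\theta-1)(R+2\beta).$$
Here $\gamma$ does not depend on the observer. Letting $\varepsilon,\beta\to0$ gives $\theta\ge3$. ∎

The order in Theorem 3(i) cannot be improved in general. The proof adapts the hiding-set argument of [18].

**Theorem 4 (Order Lower Bound).** Consider the DT system
$$x_1^+=x_1+x_2,\qquad x_2^+=w,\qquad y=x+v,\qquad\mathcal X_0=\mathbb B,$$
which has no invariant zeros. For $0<\varepsilon<\frac13$, every $(1+\varepsilon,\varepsilon)$-tight lifted observer has order $m\ge2^{1/\varepsilon-4}$.

*Proof.* Let $N=\lceil1/\varepsilon\rceil-3$, so that $(N+2)\varepsilon<1$. For $\omega=(\omega_0,\dots,\omega_{N-1})\in[-1,1]^N$ and $\omega_N=0$, take the admissible trajectory with
$$x_{1,0}=1,\qquad x_{2,s}=\omega_s,\qquad v_s=(1,\omega_s),\qquad 0\le s\le N.$$
Its record $y^\omega$ and the point $z^\omega=x_N+(1,0)\in Y_N$ are affine in $\omega$.

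If some $\omega_j$ with $j<N$ vanishes, then $z^\omega\in X^1_N(y^\omega)$. Indeed, one can change $x_{2,j}$ to $1$, $v_{2,j}$ to $-1$, and $v_{1,s}$ to $0$ for $s>j$.

If $\omega\in\{\pm1\}^N$, a $(1+\varepsilon)$-admissible $x'$ with output $y^\omega$ satisfies $|x'_{2,s}|\le1+\varepsilon$ and $|2\omega_s-x'_{2,s}|\le1+\varepsilon$. So $|x'_{2,s}-\omega_s|\le\varepsilon$ for $s<N$, and $x'_{1,N}\le x_{1,N}+(N+1)\varepsilon$. By tightness, $z^\omega$ violates one of the $2m$ scalar inequalities in $|Pz^\omega-c_N|\le r_N$.

These inequalities are affine in $\omega$. If two distinct sign vectors violated the same one, so would their midpoint. The midpoint has a zero entry, so this would contradict correctness. Hence $2m\ge2^N$. ∎

## V. Illustrative Examples

### A. CT System Example

Let $\dot x=-x+w$, $y=x+\bar vv$ and $\mathcal X_0=[-1,1]$, with $\bar v>0$. Then $\sigma=1/\bar v$, and Theorem 3 gives $\theta^*=1+2\min\{1,1/\bar v\}$. For $\bar v\le1$, no increase in order brings the factor below 3. In contrast, the DT system $x^+=(1-\Delta)x+\Delta w$ with the same output has no invariant zeros, so $\theta^*=1$ for every $\Delta>0$.

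### B. DT System Example

Let $x^+=x/2$, $y=x+v$ and $\mathcal X_0=[-g,g]$ with $g>1$, so that $Z_t=2^{-t}\mathbb B$.

First consider any observer with $K=PL$, as in [1]. Its center is $P\hat x$, where $\hat x$ is the Luenberger estimate. For $t\ge1$, the possible errors $x_t-\hat x_t$ fill a centered interval of radius at least $g|\frac12-L|^t+|L|$. All of them satisfy $|P(x_t-\hat x_t)|\le r_t$. Thus $(\theta,\varepsilon)$-tightness on the zero record, with $\varepsilon<\frac12$, requires
$$\min\{1,\ g|\tfrac12-L|^t+|L|\}\le\theta2^{-t}+\varepsilon\qquad\text{for all }t\ge1.$$
Letting $t\to\infty$ gives $|L|\le\varepsilon$. Fixing $t$ with $g2^{-t}<1$ and letting $\varepsilon\to0$ then gives $\theta\ge g$. So (8) fails in this class for small $\varepsilon$, whatever $L$, $P$ and $Q$ are, and the inflation factor of the class is at least $g$.

Now take the base observer $P^b=1$, $L=0$. Append one chain with $p_0=1$, $k_{N-1}=2^{-N}$, all other $k_j=0$, and $a=0$. Its rows impose $|x-2^{-i}y_{t-i}|\le2^{-i}$ for $1\le i\le\min\{t,N\}$. The estimate is exact for $t\le N$ and has diameter at most $2^{1-N}$ afterwards. This observer has order $N+1$ and is $(1,2^{1-N})$-tight for every $g$.

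## VI. Conclusion and Future Work

With free output injection, the time-invariant observers of [1] approach the worst-case accuracy of exact set-membership estimation for every detectable system satisfying Assumption 1, after an arbitrarily short initial interval in CT. On individual records, their optimal inflation factor is at most 3. In DT it is 1 or 3 according to the absence or presence of a unit-circle zero.

Two questions remain open. Our proofs give no order bound in CT or in the presence of boundary zeros, because they use compactness there. For CT systems with rank-deficient $V$ and no boundary zero, we have shown only $1+2\kappa\le\theta^*\le3$.
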